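# Realizability of Quadratic Policies Suffices for Efficient Offline RL with Trajectory Data, and Realizability of Linear Policies Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline reinforcement learning (RL) from trajectories is known to be tractable under concentrability if the action-value function of *every* memoryless policy is linear in $d$ given features. Realizability for one policy is not enough. We ask which policies need to have linear values. Call a policy *linear* if at each stage it maximizes a linear function of the features, and *quadratic* if it maximizes a concave quadratic function of them. We show that the threshold is degree two. If quadratic policies have linear action values, a polynomial-time learner competes to accuracy $\epsilon$ with every policy of concentrability at most $C$, using $\tilde O(C^2H^7d^3/\epsilon^2)$ trajectories of horizon $H$. Only the comparator needs to be covered, and the data may come from arbitrary unknown, history-dependent, adaptively chosen policies. If only linear policies have linear action values, every learner needs $e^{\Omega(\sqrt H)}$ trajectories. This holds even with four features, two actions, and one memoryless data collection policy that covers all policies with a constant coefficient. The main tool for the upper bound is a decomposition of each regression target into the value of a randomized quadratic policy and a residual. The residual stays small once the learner has imitated the second moments of the logged features.

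## 1 Introduction

An offline RL learner must find a good policy in a Markov decision process (MDP) from a fixed dataset. For large state spaces, guarantees need a coverage assumption on the data and a representation assumption on the value functions. The weakest natural representation assumptions are of *realizability* type: they say that certain true value functions lie in a given class.

Tkachuk, Weisz and Szepesvári (2024) showed that such an assumption suffices under concentrability when the data consists of trajectories. They assume linear $q^\pi$-realizability: the action values of all memoryless policies are linear in known features. Zheng (2026) then gave a polynomial-time learner for this setting.

Tkachuk et al. (2024) name the strength of this assumption as a limitation. It constrains exponentially many policies in the number of states, almost none of which a learner could represent. Existing proofs make real use of these policies, since they choose action probabilities state by state to make the regression targets linear. At the other extreme, realizability for one policy fails even with trajectories (Jia et al., 2024; Liu et al., 2026). This leaves a wide gap:

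> *Is trajectory data still enough when only a simple parametric family of policies has linear values? If so, how simple can the family be?*

The obvious candidate is the family of *linear* policies, which are greedy for linear functions of the features. These are the policies that approximate policy iteration produces when it has a simulator (Lattimore et al., 2020). We prove that they are not enough offline (Theorem 2), and that *quadratic* policies are enough (Theorem 1). Degree two matters because the stability of least squares depends on second moments of the features. A quadratic policy can always keep these moments essentially below those of the data, and a linear policy cannot.

Theorem 1 also removes two restrictions shared by the earlier upper bounds. It needs coverage of the comparator only. It also allows any data collection process, including the mixtures of policies left open by Tkachuk et al. (2024).

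| Work | Realizable policies | Data | Coverage | Result |
|---|---|---|---|---|
| Wang et al. (2021) | all | transitions | features | ✗ (evaluation) |
| Foster et al. (2022) | all | transitions | all-policy Conc | ✗ |
| Jia et al. (2024) | target | Traj | single-policy Conc | ✗ (evaluation) |
| Liu et al. (2026) | optimal | Traj | single-policy Conc | ✗ |
| **Theorem 2** | **linear** | Traj | all-policy Conc | ✗ |
| **Theorem 1** | **quadratic** | any trajectories | single-policy Conc or features | ✓, polynomial time |
| Tkachuk et al. (2024) | all | Traj | all-policy Conc | ✓ |
| Zheng (2026) | all | Traj | all-policy Conc or features | ✓, polynomial time |

*Table 1: Conc = concentrability, Traj = independent trajectories of one memoryless policy, ✓ = polynomial sample complexity, ✗ = superpolynomial lower bound.*

## 2 Related Works

**Lower bounds:** The hard instances of Wang et al. (2021), Amortila et al. (2020) and Foster et al. (2022) do not use trajectory data. Those of Jia et al. (2024) and Liu et al. (2026) do, but their statements assume realizability and coverage of a single policy. Theorem 2 has realizability for a class that is closed under policy improvement, and constant concentrability for all policies.

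Our construction borrows geometric amplification from Wang et al., hidden state types from Foster et al. and Jia et al., and potential-based shaping from Ng et al. (1999). Karimi and Tan (2025) call realizability for a restricted policy class *partial $q^\pi$-realizability*. They prove computational hardness when the policies use a second feature map. In their instances, as in ours, every policy in the class is open-loop.

**Upper bounds:** Under Bellman completeness, learning is possible with all-policy coverage (Chen and Jiang, 2019) and with single-policy coverage (Xie et al., 2021; Golowich and Moitra, 2024). Linear $q^\pi$-realizability does not imply completeness (Zanette et al., 2020), so neither does our weaker assumption.

The closest works are Tkachuk et al. (2024, 2026) and Zheng (2026), which build on the state skipping of Weisz et al. (2023). Zheng analyzes a learner through a single *witness policy* whose values are the regression targets, and we use a witness too. Zheng's witness follows the data collection policy at some states and mixes the best and worst actions at the others, so it need not belong to any small class. Ours is a mixture of quadratic policies, and we skip no states.

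Several other ingredients are known. Golowich and Moitra (2024) use Gaussian-perturbed greedy policies under completeness. The gradient formula for a smoothed maximum is classical (see Abernethy et al., 2014), and our imitation loss is the perturbed Fenchel–Young loss of Berthet et al. (2020). Least-squares *evaluation* is known to be stable when the target policy does not inflate second moments (Tsitsiklis and Van Roy, 1997; Wang et al., 2021). Van der Laan and Kallus (2026) stabilize soft fitted Q-iteration by estimating occupancy ratios. We estimate no ratios, and we need the second-moment condition only for a reference policy that we construct.

## 3 Setting

Let $[n]=\{1,\dots,n\}$, let $\|\cdot\|$ be the Euclidean or operator norm, and let $\|x\|_M^2=x^\top Mx$. We write $\operatorname{clip}$ for projection onto $[0,H]$. The vector $\xi\in\mathbb R^d$ is always standard Gaussian.

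The MDP has a finite state space, partitioned into stages $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$ and a terminal stage $\mathcal S_{H+1}$ of value zero. There are $A\ge2$ actions, and rewards lie in $[0,1]$. For a memoryless policy $\pi$, let $v^\pi$ and $q^\pi$ be its value functions, and let $\nu_h^\pi$ be the law of its stage-$h$ state-action pair. The performance difference lemma (Kakade and Langford, 2002) states that

$$v^\pi(s_1)-v^{\pi'}(s_1)=\sum_{h=1}^H\mathbb E_{(s,a)\sim\nu_h^\pi}\big[q^{\pi'}(s,a)-v^{\pi'}(s)\big].\tag{1}$$

### 3.1 Assumptions and Problem Statement

The learner has features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$. Ties are always broken by a fixed order on the actions.

**Definition 1 (Linear and Quadratic Policies).** A *quadratic rule* is a map

$$s\mapsto\arg\max_a\big[\langle\phi(s,a),b\rangle-\|\phi(s,a)\|_Q^2\big],\qquad b\in\mathbb R^d,\ Q\succeq0 .$$

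It is a *linear rule* if $Q=0$. The class $\Pi_2$ consists of the policies that use a quadratic rule at every stage, and $\Pi_1$ of those that use a linear rule at every stage. The rule may vary with the stage.

**Assumption 1 ($\Pi_k$-Realizability).** There are known $\eta\ge0$ and $L\ge1$ such that, for all $\pi\in\Pi_k$ and $h\in[H]$, some $\psi$ with $\|\psi\|\le L$ satisfies $|q^\pi(s,a)-\langle\phi(s,a),\psi\rangle|\le\eta$ for all $s\in\mathcal S_h$ and all $a$.

Even for $k=2$ this is much weaker than linear $q^\pi$-realizability, and adding features does not close the gap (proof in Appendix B).

**Proposition 1.** *For every $N\ge3$, some MDP with $H=3$ is $\Pi_2$-realizable with $d=1$, $\eta=0$ and $L=3/2$, while every feature map that realizes all memoryless policies with error below $1/4$ has dimension at least $N-1$.*

**Assumption 2 (Trajectory Data).** The data consists of $n$ trajectories $(s_h^j,a_h^j,r_h^j)_{h\in[H]}$, $j\in[n]$, generated one after another from $s_1$. Each action is drawn from an unknown distribution that may depend on everything observed before it. The learner also receives $\phi(s_h^j,\cdot)$.

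Let $\mu_h$ be the average over $j\in[n]$ of the law of $(s_h^j,a_h^j)$ given the first $j-1$ trajectories. For independent, identically distributed trajectories, this is the usual occupancy measure of the data. Let

$$\Sigma_h=\frac1n\Big(L^{-2}I+\sum_{j=1}^n\phi(s_h^j,a_h^j)\phi(s_h^j,a_h^j)^\top\Big).$$

**Definition 2 (Coverage).** $C_{\rm conc}(\pi)$ is the least $C\in[1,\infty]$ with $\nu_h^\pi\le C\mu_h$ for all $h$. $C_{\rm feat}(\pi)$ is the least $C\ge1$ with $\mathbb E_{\nu_h^\pi}[\phi\phi^\top]\preceq C\Sigma_h$ for all $h$.

**Problem 1.** Suppose Assumptions 1 and 2 hold with $\eta=0$, and $C_{\rm conc}(\pi)\le C$ for every memoryless $\pi$. For which $k$ can a learner find an $\epsilon$-optimal policy from a number of trajectories that is polynomial in $C,H,d,1/\epsilon$, up to logarithmic factors?

## 4 Result

The answer is positive for $k=2$, in a stronger form than Problem 1 asks for (proof in Section 5). The logarithmic factor $\iota$ is defined in (2) below.

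**Theorem 1.** *Let Assumption 1 hold with $k=2$, let Assumption 2 hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, the output $\hat\pi$ of the learner in Section 4.4 satisfies, simultaneously for all memoryless $\pi$,*

$$v^\pi(s_1)-v^{\hat\pi}(s_1)\le40H^{5/2}\sqrt d\,\log(2A)\Big(8Hd\sqrt{\iota/n}+3\eta\Big)\min\{C_{\rm conc}(\pi),\,HC_{\rm feat}(\pi)\}.$$

*The learner runs in time polynomial in $n,d,H,A,L$ and $\log(1/\delta)$.*

Thus $n=\tilde O(C^2H^7d^3/\epsilon^2)$ trajectories suffice to compete with every $\pi$ that has $C_{\rm conc}(\pi)\le C$. The tolerated misspecification is $\eta=\tilde\Theta(\epsilon/(CH^{5/2}\sqrt d))$. The learner does not know $C$, and the comparator need not be quadratic.

With realizability and coverage of all policies, Tkachuk et al. (2024) need $\tilde O(C^4H^7d^4/\epsilon^2)$ trajectories, and Tkachuk et al. (2026) need $\tilde O(C^3H^7d^3/\epsilon^2)$. Under those stronger assumptions, Zheng (2026) obtains smaller exponents than ours.

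For $k=1$ the answer is negative (proof in Section 6).

**Theorem 2.** *For every sufficiently large $H$ there is a finite family of MDPs, each with a memoryless data collection policy, that share a state space, two actions and a feature map with $d=4$, and have the following properties.*

1. *Each MDP is $\Pi_1$-realizable with $\eta=0$ and $L=4H$, and has an optimal policy in $\Pi_1$.*
2. *In each, $C_{\rm conc}(\pi)\le50$ for all memoryless $\pi$.*
3. *For every learner given $n\le e^{\sqrt H/20}$ independent trajectories, there is a member of the family on which $v^\star(s_1)-v^{\hat\pi}(s_1)\ge1/136$ with probability at least $1/3$.*

The rest of this section develops the learner. Its parameters are

$$\Gamma=4\sqrt d\log(2A),\quad\iota=\log\frac{34dH\Gamma L^2n^2}{\delta},\quad\beta=8Hd\sqrt{\iota/n}+3\eta,\quad\tau=2H^{3/2}\beta.\tag{2}$$

### 4.1 Background Theory

A *randomized quadratic policy* draws a quadratic rule at each stage, independently of the state and of the other stages, and applies it. Such a policy is memoryless.

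**Lemma 1.** *If Assumption 1 holds with $k=2$, its conclusion holds for all randomized quadratic policies.*

*Proof.* Each stage is visited once, so all the rules can be drawn in advance. Hence $q^\pi$ is a convex combination of the finitely many functions $q^{\pi'}$ with $\pi'\in\Pi_2$. Take the same convex combination of their parameters. ∎

We work in whitened coordinates. For $s\in\mathcal S_h$, let $x(s,a)=\Sigma_h^{-1/2}\phi(s,a)$, and let $x_h^j=x(s_h^j,a_h^j)$. Then $\frac1n\sum_jx_h^j(x_h^j)^\top\preceq I$. By the Cauchy–Schwarz inequality, all reals $c_1,\dots,c_n$ therefore satisfy

$$\Big\|\frac1n\sum_jx_h^jc_j\Big\|\le\Big(\frac1n\sum_jc_j^2\Big)^{1/2}.\tag{3}$$

For $z\in\mathbb R^d$ and $M\succeq0$, define

$$m(s;z,M)=\max_a\big[\langle x(s,a),z\rangle-\|x(s,a)\|_M^2\big].$$

Let $a(s;z,M)$ be the maximizing action, and let $x(s;z,M)$ be its whitened feature. For any fixed dataset, $a(\cdot\,;z,M)$ is a quadratic rule. Given a matrix $M_h\succeq0$ for each stage, define the *smoothed value*

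$$U_h(s;\theta)=\tau\,\mathbb E_\xi\,m(s;\theta/\tau+\xi,M_h),\qquad s\in\mathcal S_h,$$

and set $U_{h}=0$ for $h=H+1$. Since $\xi$ has mean zero,

$$U_h(s;\theta)\ge\langle x(s,a),\theta\rangle-\tau\|x(s,a)\|_{M_h}^2\qquad\text{for every }a.\tag{4}$$

The next lemma shows that an increment of $U_h$ in direction $w$ is the mean of $\langle x,w\rangle$ under a randomized quadratic rule. This holds from any base point $u$.

**Lemma 2.** *For all $s\in\mathcal S_h$ and $u,w\in\mathbb R^d$,*

$$U_h(s;u+w)-U_h(s;u)=\int_0^1\mathbb E_\xi\Big\langle x\big(s;\tfrac{u+tw}\tau+\xi,M_h\big),w\Big\rangle dt\le\mathbb E_\xi\Big\langle x\big(s;\tfrac{u+w}\tau+\xi,M_h\big),w\Big\rangle.$$

*Proof.* Fix $\xi$. The function $t\mapsto\tau m(s;(u+tw)/\tau+\xi,M_h)$ is a maximum of finitely many affine functions. At every $t$, the inner product in the integrand is a subgradient of this function. It is therefore nondecreasing in $t$ and integrates to the increment. Now average over $\xi$. ∎

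### 4.2 The Benefit of Trajectory Data

Our learner uses only one-step regression targets. What it needs from trajectories is that every next state in the stage-$h$ regression comes with a logged action, and that these same pairs define $\Sigma_{h+1}$. Some choice of actions at these states thus has second moment at most $\Sigma_{h+1}$.

The logged choice may be arbitrarily complicated, so we replace it by a quadratic one. To do so we minimize the convex loss

$$\mathcal L_h(M)=\frac1n\sum_{j=1}^n\Big[\mathbb E_\xi\,m(s_h^j;\xi,M)+\|x_h^j\|_M^2\Big]+\frac{\operatorname{tr}M}{2H}\qquad\text{over }M\succeq I/\sqrt d.\tag{5}$$

Each bracket is nonnegative, for the same reason as in (4). Let $R=L\sqrt n$, so that $\|\Sigma_h^{-1/2}\|\le R$, and let $\epsilon_{\rm opt}=1/(16H^2A^2R^3)$. The next lemma is proved in Appendix C.

**Lemma 3.** *For every dataset, any $\epsilon_{\rm opt}$-approximate minimizer $M_h$ of (5) satisfies $\mathcal L_h(M_h)\le\Gamma$, $\operatorname{tr}M_h\le2H\Gamma$, and*

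$$\frac1n\sum_{j=1}^n\mathbb E_\xi\big[x(s_h^j;\xi,M_h)\,x(s_h^j;\xi,M_h)^\top\big]\preceq\Big(1+\frac1H\Big)I.\tag{6}$$

As a consequence, the smoothed value is almost nonexpansive near the origin.

**Lemma 4.** *If (6) holds and $\|u\|\le\tau/\sqrt H$, then*

$$\Big(\frac1n\sum_j\big(U_h(s_h^j;u)-U_h(s_h^j;0)\big)^2\Big)^{1/2}\le e^{1/H}\|u\|.$$

*Proof.* Fix $s$ and put $F(z)=\langle x(s;z,M_h),u\rangle$. By Lemma 2,

$$U_h(s;u)-U_h(s;0)=\int_0^1\mathbb EF(\xi+tu/\tau)\,dt.$$

For any vector $c$, a Gaussian change of measure and the Cauchy–Schwarz inequality give

$$\big(\mathbb EF(\xi+c)\big)^2=\Big(\mathbb E\big[F(\xi)e^{\langle c,\xi\rangle-\|c\|^2/2}\big]\Big)^2\le e^{\|c\|^2}\,\mathbb EF(\xi)^2.$$

Here $\|tu/\tau\|^2\le1/H$, so $(U_h(s;u)-U_h(s;0))^2\le e^{1/H}\mathbb EF(\xi)^2$. Average over $s=s_h^j$, apply (6), and use $1+1/H\le e^{1/H}$. ∎

### 4.3 Intuition Behind our Learner

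The learner runs fitted Q-iteration with $U_{h+1}(s;\theta)-U_{h+1}(s;0)$ as the next-state value. The backup of this function need not be linear. In a direct comparison with $q^\star$, the error can be multiplied by a constant at every stage.

We compare with a moving target instead. Write $\theta=w+u$, where $w$ is the value parameter of a randomized quadratic policy and $u$ is a residual. Then

$$U(s;\theta)-U(s;0)=\big[U(s;u+w)-U(s;u)\big]+\big[U(s;u)-U(s;0)\big].$$

By Lemma 2, the first bracket is the state value of a randomized quadratic policy, up to $\eta$. Its backup is therefore linear, and we *define* the next $w$ to be its parameter. The entire interaction between $u$ and $w$ is absorbed into the choice of this policy.

The second bracket does not involve $w$. By Lemma 4, it enlarges the residual by a factor of at most $e^{1/H}$. The residual therefore stays small for all $H$ stages, however far the learned policy is from the data collection policy.

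### 4.4 Learner

1. For each $h\in[H]$, compute an $\epsilon_{\rm opt}$-approximate minimizer $M_h$ of (5).
2. Set $\theta_{H+1}=0$. For $h=H,\dots,1$, compute numbers $y_h^j$ within $1/n$ of
$$r_h^j+U_{h+1}(s_{h+1}^j;\theta_{h+1})-U_{h+1}(s_{h+1}^j;0),$$
and set $\theta_h=\frac1n\sum_jx_h^jy_h^j$. This is ridge regression in whitened coordinates.
3. Output the policy $\hat\pi$ that, at $s\in\mathcal S_h$, draws a fresh $\xi$ and plays $a(s;\theta_h/\tau+\xi,M_h)$.

Appendix E shows that the tolerances in steps 1 and 2 can be met in polynomial time, with failure probability at most $\delta/2$.

## 5 Proof of Theorem 1

The claimed bound equals $5H\Gamma\tau\min\{C_{\rm conc}(\pi),HC_{\rm feat}(\pi)\}$. It exceeds $H$ if $\tau>1$, so we assume $\tau\le1$. We also assume that the tolerances in steps 1 and 2 are met.

**The witness policy:** We define a randomized quadratic policy $\tilde\pi$, with value functions $\tilde v$ and $\tilde q$, backwards from stage $H$. Suppose it has been defined after stage $h$. This determines $\tilde q$ at stage $h$. By Lemma 1, there is $\psi_h$ with $\|\psi_h\|\le L$ such that $w_h=\Sigma_h^{1/2}\psi_h$ satisfies

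$$|\tilde q(s,a)-\langle x(s,a),w_h\rangle|\le\eta\qquad\text{for all }s\in\mathcal S_h\text{ and all }a.\tag{7}$$

Let $u_h=\theta_h-w_h$. At stage $h$, let $\tilde\pi$ draw $\xi$ and an independent uniform $t\in[0,1]$, and play $a(s;(u_h+tw_h)/\tau+\xi,M_h)$. Define

$$g_h(s)=U_h(s;\theta_h)-U_h(s;u_h).$$

Lemma 2 and (7) give, for all $s\in\mathcal S_h$,

$$|\tilde v(s)-g_h(s)|\le\eta,\qquad g_h(s)\le\mathbb E_{a\sim\hat\pi(s)}\langle x(s,a),w_h\rangle.\tag{8}$$

**Concentration:** The witness depends on the data, so we need uniform bounds. Let $\mathcal P$ be the set of tuples $p=(\psi,b,T,Q)$, consisting of two vectors in $\mathbb R^d$ and two $d\times d$ matrices, whose entries have absolute value at most $2H\Gamma L^2n$. For nonterminal $s$, write $\phi_a=\phi(s,a)$ and define

$$G_p(s)=\mathbb E_\xi\Big[\max_a\big(\langle\phi_a,\psi+b+T\xi\rangle-\phi_a^\top Q\phi_a\big)-\max_a\big(\langle\phi_a,b+T\xi\rangle-\phi_a^\top Q\phi_a\big)\Big].$$

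Let $V_p=\operatorname{clip}G_p$, with $V_p=0$ on $\mathcal S_{H+1}$. Let $f_p(s,a)=\operatorname{clip}(\langle\phi(s,a),\psi\rangle-G_p(s))$. Write $\mathcal TV(s,a)$ for the expected reward plus the expected value of $V$ at the next state. The next lemma is proved in Appendix D.

**Lemma 5.** *With probability at least $1-\delta/2$, for all $h\in[H]$ and $p\in\mathcal P$,*

$$\Big\|\frac1n\sum_jx_h^j\big(r_h^j+V_p(s_{h+1}^j)-\mathcal TV_p(s_h^j,a_h^j)\big)\Big\|\le6Hd\sqrt{\iota/n},\tag{9}$$

$$\mathbb E_{\mu_h}f_p\le\frac2n\sum_jf_p(s_h^j,a_h^j)+\frac{13Hd^2\iota}n.\tag{10}$$

We work on this event from now on. Note that $g_h=G_{p_h}$ on $\mathcal S_h$, where

$$p_h=\big(\psi_h,\ \Sigma_h^{-1/2}u_h,\ \tau\Sigma_h^{-1/2},\ \tau\Sigma_h^{-1/2}M_h\Sigma_h^{-1/2}\big).$$

Since $\|\Sigma_h^{-1/2}\|\le L\sqrt n$ and $\operatorname{tr}M_h\le2H\Gamma$, we have $p_h\in\mathcal P$ whenever $\|u_h\|\le1$.

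**Lemma 6.** *For all $h\in[H]$, $\|u_h\|\le\beta\sum_{k=0}^{H-h}e^{k/H}\le\tau/\sqrt H$.*

*Proof.* The second inequality holds because $\sum_{k=0}^{H-1}e^{k/H}\le(e-1)H$ and $\tau/\sqrt H=2H\beta$. We prove the first by backward induction, with $u_{H+1}=0$ and $g_{H+1}=0$.

Let $V=\operatorname{clip}g_{h+1}$. By the induction hypothesis, $V$ agrees on $\mathcal S_{h+1}$ with $V_p$ for some $p\in\mathcal P$. Since $\tilde v$ takes values in $[0,H]$, (8) gives $|V-g_{h+1}|\le\eta$ and $|V-\tilde v|\le\eta$. Together with $\tilde q=\mathcal T\tilde v$ and (7), this gives $|\mathcal TV(s,a)-\langle x(s,a),w_h\rangle|\le2\eta$. Hence

$$y_h^j-\langle x_h^j,w_h\rangle=\big[r_h^j+V(s_{h+1}^j)-\mathcal TV(s_h^j,a_h^j)\big]+\big[U_{h+1}(s_{h+1}^j;u_{h+1})-U_{h+1}(s_{h+1}^j;0)\big]+\zeta_j,$$

where $|\zeta_j|\le3\eta+1/n$. Since $I-\frac1n\sum_jx_h^j(x_h^j)^\top=\Sigma_h^{-1}/(nL^2)$, we also have

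$$u_h=\frac1n\sum_jx_h^j\big(y_h^j-\langle x_h^j,w_h\rangle\big)-\frac{\Sigma_h^{-1/2}\psi_h}{nL^2}.$$

The last term has norm at most $1/\sqrt n$. Apply (9) to the first bracket, (3) and Lemma 4 to the second, and (3) to the $\zeta_j$. This yields

$$\|u_h\|\le6Hd\sqrt{\iota/n}+e^{1/H}\|u_{h+1}\|+3\eta+\frac1n+\frac1{\sqrt n}\le\beta+e^{1/H}\|u_{h+1}\|.\qquad∎$$

Now fix a comparator $\pi$ and write

$$v^\pi(s_1)-v^{\hat\pi}(s_1)=\underbrace{v^\pi(s_1)-\tilde v(s_1)}_{\rm(I)}+\underbrace{\tilde v(s_1)-v^{\hat\pi}(s_1)}_{\rm(II)}.$$

For $s\in\mathcal S_h$, define

$$D_h(s,a)=U_h(s;u_h)-\langle x(s,a),u_h\rangle+\tau\|x(s,a)\|_{M_h}^2.$$

Applying (4) at $u_h$ and at $\theta_h$ gives, respectively,

$$D_h(s,a)\ge0,\qquad\langle x(s,a),w_h\rangle-g_h(s)\le D_h(s,a).\tag{11}$$

**Bounding (I) by concentrability:** By (7), (8) and $\tilde q-\tilde v\le H$, we have $\tilde q-\tilde v\le f_{p_h}+2\eta$ at stage $h$. By (11), $0\le f_{p_h}\le D_h$. Add and subtract $U_h(s_h^j;0)$ in $D_h(s_h^j,a_h^j)$. Lemmas 3, 4 and 6 then give

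$$\frac1n\sum_jD_h(s_h^j,a_h^j)\le e^{1/H}\|u_h\|+\|u_h\|+\tau\mathcal L_h(M_h)\le(e+1)\tau+\Gamma\tau\le2\Gamma\tau,$$

where we used $\Gamma\ge5$. Also $13Hd^2\iota/n\le\beta^2\le\tau$. So (10) gives $\mathbb E_{\mu_h}f_{p_h}\le(4\Gamma+1)\tau$. Since $f_{p_h}$ is nonnegative, we can change measure from $\nu_h^\pi$ to $\mu_h$ in (1), and obtain

$${\rm(I)}\le H(4\Gamma+1)\tau\,C_{\rm conc}(\pi)+2H\eta.$$

**Bounding (I) by feature coverage:** Let $C=C_{\rm feat}(\pi)$, so that $\mathbb E_{\nu_h^\pi}[xx^\top]\preceq CI$. Since $\|u_h\|\le\tau$, Lemma 7 in Appendix A gives $U_h(s;u_h)\le\Gamma\tau/2$ at every state. Therefore

$$\mathbb E_{\nu_h^\pi}D_h\le\Gamma\tau/2+\sqrt C\,\tau+C\tau\operatorname{tr}M_h\le4H\Gamma\tau C.$$

By (7), (8) and (11), $\tilde q-\tilde v\le D_h+2\eta$. So (1) gives

$${\rm(I)}\le4H^2\Gamma\tau\,C_{\rm feat}(\pi)+2H\eta.$$

**Bounding (II):** By (7) and (8), every $s\in\mathcal S_h$ satisfies

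$$\mathbb E_{a\sim\hat\pi(s)}\tilde q(s,a)\ge g_h(s)-\eta\ge\tilde v(s)-2\eta.$$

Thus (1) gives ${\rm(II)}\le2H\eta$. The inequality holds at every state, so $\hat\pi$ does not need to be covered by the data.

**Combining the Bounds:** Since $4\eta\le\tau$ and $\Gamma\ge5$,

$${\rm(I)}+{\rm(II)}\le5H\Gamma\tau\min\{C_{\rm conc}(\pi),HC_{\rm feat}(\pi)\}.$$

Lemma 5 and the computation in Appendix E each fail with probability at most $\delta/2$. Neither failure event depends on $\pi$. ∎

## 6 Proof of Theorem 2

The idea is to hide the sign $\sigma$ of the actions' true effect behind a potential $\sigma\gamma_hy$, where $y$ is a random walk. After the first step, the actions have no influence on the walk, which keeps concentrability constant. The data collection policy, however, sees a hidden predictor of the walk's next step. In the data, its actions therefore appear to move the potential by exactly the amount that masks their true effect. The weight $\gamma_h$ decays geometrically, so almost no trace of $\sigma$ remains at the last stage.

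**Construction:** Let

$$K=\lfloor\sqrt H\rfloor,\qquad\kappa=\frac1{16K},\qquad\gamma_h=\tfrac18(1+\kappa)^{1-h},\qquad N=\big\lceil H^2e^{\sqrt H/10}\big\rceil.$$

Since $\log(1+\kappa)\ge1/(17K)$, we have $\gamma_H\le e^{-(\sqrt H-1)/17}$. Take $H$ large enough that $K\gamma_H\le1$.

The actions are $\pm1$. A state at stage $h\in\{2,\dots,H\}$ is a tuple $(h,y,z,i)$ with $y\in\{-K,\dots,K\}$, $z\in\{\pm1\}$ and $i\in[N]$. The start state has $y=z=0$. The features are

$$\phi(s,a)=\tfrac12\,(1,\ y/K,\ z,\ a).$$

An instance is specified by a sign $\sigma\in\{\pm1\}$ and a *type* $t(h,y,i)\in\{\pm1\}$ for each triple $(h,y,i)$ with $h\ge2$. Below, $t$ denotes the type of the current state. At $s_1$ we use $t=a/2$ instead.

For $h<H$ the reward is $\frac12+\frac z4$. At stage $H$ it is Bernoulli with mean $\frac12+\frac14(z+\sigma\gamma_Hy)$.

For $h<H$, the next state $(h+1,y',z',i')$ is drawn as follows.

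1. Draw $\Delta\in\{\pm1\}$ with probability $p(\Delta)=\frac12\big(1+\Delta(\kappa y+t/2)\big)$. Let $y'$ be the projection of $y+\Delta$ onto $[-K,K]$, and let $\bar y$ be the mean of $y'$.
2. Put $b=\sigma\gamma_{h+1}\big((1+\kappa)y+a/4-\bar y\big)$. Draw $z'$ so that the pair $(\Delta,z')$ has probability $p(\Delta)/2+z'b/4$.
3. Draw $i'$ uniformly and independently.

We have $p(\Delta)\ge7/32$ and $|b|\le21/128$. So this is a valid distribution, and given $\Delta$, each value of $z'$ has probability at least $1/4$. Moreover $\mathbb Ez'=b$, which gives

$$\mathbb E[z'+\sigma\gamma_{h+1}y'\mid s,a]=\sigma\gamma_hy+\sigma\gamma_{h+1}a/4.\tag{12}$$

Finally, define a distribution on pairs $(a,t)\in\{\pm1\}^2$ by

$$J_y(a,t)=\frac{1-a\operatorname{sgn}(y)/2}2\cdot\frac{1+at/2}2,\qquad\operatorname{sgn}(0)=0.$$

The data collection policy is uniform at $s_1$. Elsewhere it plays $a$ with the conditional probability $J_y(a\mid t)$, which is at least $1/10$.

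**Realizability:** The difference $\phi(s,1)-\phi(s,-1)$ does not depend on $s$. Hence a policy in $\Pi_1$ takes the same action at all states of a stage. For any such policy, backward induction using (12) gives constants $c_h$ with

$$q^\pi(s,a)=c_h+\frac{z+\sigma\gamma_hy}4+\frac{\sigma\gamma_{h+1}a}{16}\,\mathbf 1\{h<H\},\qquad s\in\mathcal S_h.$$

Averaging over $z$ and $a$ at $y=0$ shows that $c_h\in[0,H]$. So $q^\pi$ is linear, with a parameter of norm at most $4H$. The policy that always plays $\sigma$ is in $\Pi_1$ and is greedy for its own values, so it is optimal. Its action gap at $s_1$ is $\gamma_2/8\ge1/68$. The same induction also covers softmax policies with linear scores.

**Concentrability:** From stage 2 onward, $(y,i)$ is a Markov chain whose transitions do not depend on the actions. Under any policy, each value of $y$ at stage 2 has probability at most $5/8$, compared with $1/2$ in the data. So at every later stage, the law of $(y,i)$ under any policy is at most $5/4$ times its law in the data. In the data, given $(y,i)$, each pair $(z,a)$ has probability at least $\frac14\cdot\frac1{10}$. At stage 1 the ratio is at most 2. Hence $C_{\rm conc}(\pi)\le50$ for every $\pi$.

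**Indistinguishability:** Draw the types independently, with $t(h,y,i)$ following the $t$-marginal of $J_y$. Let $P_\sigma$ be the law of the dataset, averaged over the types.

Let $P_0$ be the law of $n$ independent trajectories of the following process, which does not involve $\sigma$. Actions follow the $a$-marginal of $J_y$. Transitions are as above, with $t$ replaced by $a/2$ and $b$ replaced by $0$. Rewards are as above, except that the last one has mean $\frac12+\frac z4$.

Call a dataset *regular* if no index $i$ occurs twice at the same stage and no state has $|y|=K$. In a regular dataset, distinct visits involve distinct, and hence independent, types. The $P_\sigma$-probability of its states and actions therefore factors over the visits, with each type averaged out separately.

Consider one such factor. For $|y|<K$ we have $\bar y=(1+\kappa)y+t/2$, so $b=\sigma\gamma_{h+1}(a/4-t/2)$. The transition probabilities are thus affine in $t$. Under $J_y$ we have $\mathbb E[t\mid a]=a/2$. So averaging over $t$ gives the action its $J_y$-marginal, and replaces $t$ by $a/2$ and $b$ by $0$ in the transition. It follows that $P_\sigma$ and $P_0$ give the same probability to every regular sequence of states and actions.

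Under $P_0$, an index is repeated with probability at most $Hn^2/N$. When $0<|y|<K$, the step $\Delta$ has mean $\kappa y-\operatorname{sgn}(y)/8$, so $|y|$ increases with probability at most $15/32$. Thus $(17/15)^{|y|}$ is a supermartingale during an excursion from zero. Each excursion therefore reaches $K$ with probability at most $(15/17)^{K-1}$, and there are at most $nH$ excursions. Finally, given the states and actions, the mean of each last reward differs by at most $K\gamma_H$ between $P_\sigma$ and $P_0$. Altogether,

$$\operatorname{TV}(P_\sigma,P_0)\le\frac{Hn^2}N+nH\Big(\frac{15}{17}\Big)^{K-1}+nK\gamma_H.$$

For $n\le e^{\sqrt H/20}$, all three terms tend to zero as $H$ grows. Their sum is therefore at most $1/6$ for large $H$.

**Combining the Bounds:** For one of the two signs $\sigma$, the event $\hat\pi(-\sigma\mid s_1)\ge1/2$ has $P_0$-probability at least $1/2$. Its $P_\sigma$-probability is then at least $1/3$. By averaging, it has probability at least $1/3$ for some fixed assignment of types. On this event, $\hat\pi$ loses at least $\frac12\cdot\frac1{68}$ at the first step. ∎

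The data collection policy tends to play against the sign of $y$. No linear rule can copy this behavior, while the quadratic rule that maximizes $-(y/K+a)^2$ can.

## 7 Limitations and Conclusions

Offline learning from trajectories does not need linear values for all policies. A family with $O(d^2H)$ parameters suffices, with a polynomial-time learner, arbitrary data collection and coverage of the comparator alone. Among policies that maximize polynomial scores, degree two is the lowest that works.

We do not claim that the exponents in Theorem 1 are optimal. The learner needs an upper bound on $\eta$, and its running time is polynomial in $L$, although its sample size depends only on $\log L$. The proof of Lemma 4 is specific to linear features. Finally, Theorem 2 uses the fact that the learner is not told the data collection probabilities, as in Tkachuk et al. (2024). It does not determine whether $\Pi_1$-realizability suffices when these are recorded.

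# Appendix

## A A Bound on the Smoothed Maximum

**Lemma 7.** *If $M\succeq I/\sqrt d$ and $\|c\|\le1$, then $\mathbb E_\xi\,m(s;c+\xi,M)\le\Gamma/2$ for every $s$.*

*Proof.* Write $x(s,a)=\rho_ae_a$ with $\rho_a\ge0$ and $\|e_a\|=1$. Maximizing over $\rho_a$ gives $m(s;z,M)\le\frac{\sqrt d}4\max_a\langle z,e_a\rangle^2$. Since $\mathbb E\exp(\langle\xi,e_a\rangle^2/4)=\sqrt2$, Jensen's inequality gives $\mathbb E\max_a\langle\xi,e_a\rangle^2\le4\log(\sqrt2A)$. Hence

$$\mathbb E\,m(s;c+\xi,M)\le\frac{\sqrt d}4\big(2+8\log(\sqrt2A)\big)\le2\sqrt d\log(2A).\qquad∎$$

## B Proof of Proposition 1

The actions are $\pm1$. In the first two stages they have no effect, the reward is $0$, and the feature is $1/2$. The start state moves uniformly to one of $N$ states. State $i\in[N]$ moves uniformly to one of two stage-3 states, labeled by $t=\frac14\pm\frac i{8N}$. At the state with label $t$, action $a$ has feature and reward $\frac12+at$.

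Under a score $b\phi-Q\phi^2$, the two actions at label $t$ differ in score by $2t(b-Q)$. Since $t>0$, a quadratic rule takes the same action $a$ at every stage-3 state. Its action values at stages 1 and 2 then all equal $\frac12+\frac a4$. This proves $\Pi_2$-realizability with $\eta=0$ and $L=3/2$.

Now let $\phi'$ be any feature map of dimension at most $N-2$. There is a nonzero $c\in\mathbb R^N$ with $\sum_ic_i=0$ and $\sum_ic_i\phi'(i,1)=0$. Let $\pi$ play the sign of $c_i$ at both successors of state $i$, or either action if $c_i=0$. Then $\sum_ic_iq^\pi(i,1)=\|c\|_1/4$, whereas the same sum is zero for every linear function of $\phi'$. Every such function therefore has error at least $1/4$ at some state $i$. ∎

## C Proof of Lemma 3

By Lemma 7 and $\frac1n\sum_j\|x_h^j\|^2\le d$,

$$\mathcal L_h(I/\sqrt d)\le\Gamma/2+\sqrt d+\sqrt d/(2H)\le\Gamma-1.$$

Hence $\mathcal L_h(M_h)\le\Gamma$. The brackets in (5) are nonnegative, so $\operatorname{tr}M_h\le2H\Gamma$.

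To prove (6), fix a unit vector $c$. For $t\ge0$, let

$$M(t)=M_h+tcc^\top,\qquad F(t)=\frac1n\sum_j\mathbb E_\xi\langle c,x(s_h^j;\xi,M(t))\rangle^2.$$

We must show that $F(0)\le1+1/H$. Evaluating the score under $M_h$ at the action that is optimal under $M(t)$ gives

$$m(s;\xi,M_h)\ge m(s;\xi,M(t))+t\,\langle c,x(s;\xi,M(t))\rangle^2.$$

Since $M(t)$ is feasible in (5), it follows that

$$-\epsilon_{\rm opt}\le\mathcal L_h(M(t))-\mathcal L_h(M_h)\le t\Big(1+\frac1{2H}-F(t)\Big).\tag{13}$$

It remains to compare $F(t)$ with $F(0)$. Fix $s$ and write $x_a=x(s,a)$, so that $\|x_a\|\le R$. Suppose $a$ is chosen under $M_h$ and $a'$ under $M(t)$, with $x_a\ne x_{a'}$. Then the score difference between $a$ and $a'$ under $M_h$ lies between $0$ and

$$t\,\big|\langle c,x_a\rangle^2-\langle c,x_{a'}\rangle^2\big|\le2tR\,\|x_a-x_{a'}\|.$$

This difference is Gaussian with standard deviation $\|x_a-x_{a'}\|$, so the event has probability at most $tR$. By a union bound over pairs of actions, the chosen feature changes with probability at most $tA^2R$. Thus $F(0)\le F(t)+tA^2R^3$. Combining this with (13) gives, for every $t>0$,

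$$F(0)\le1+\frac1{2H}+\frac{\epsilon_{\rm opt}}t+tA^2R^3.$$

At $t=1/(4HA^2R^3)$, the last two terms both equal $1/(4H)$. ∎

## D Proof of Lemma 5

We combine a self-normalized bound with a cover, as in Jin et al. (2020).

Let $\mathcal P^\circ\subset\mathcal P$ consist of the tuples whose entries are multiples of $\rho=1/(8dn)$. There are at most $4d^2$ entries, each with at most $34dH\Gamma L^2n^2$ possible values. So $\log|\mathcal P^\circ|\le4d^2\iota$.

Round $p\in\mathcal P$ entrywise toward zero to obtain $p^\circ\in\mathcal P^\circ$. Each of the four components moves by at most $d\rho$ in Euclidean or Frobenius norm. Since $\|\phi\|\le1$ and $\mathbb E\|(T-T^\circ)\xi\|\le\|T-T^\circ\|_F$, each component changes an expected maximum by at most $d\rho$. Thus $|G_p-G_{p^\circ}|\le7d\rho$, and

$$|V_p-V_{p^\circ}|\le1/n,\qquad|f_p-f_{p^\circ}|\le1/n.\tag{14}$$

Let $\delta'=\delta/(4H|\mathcal P^\circ|)$, so that $\log(1/\delta')\le5d^2\iota$. Fix $h\in[H]$ and $p\in\mathcal P^\circ$.

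**Proof of (9):** We use Theorem 1 of Abbasi-Yadkori et al. (2011). It states that if the vectors $\phi_j$ are predictable, the scalars $\varepsilon_j$ are adapted and conditionally $H$-subgaussian, and $X=\lambda I+\sum_j\phi_j\phi_j^\top$, then with probability at least $1-\delta'$,

$$\Big\|\sum_j\phi_j\varepsilon_j\Big\|_{X^{-1}}^2\le H^2\big(\log\det(X/\lambda)+2\log(1/\delta')\big).$$

Take $\lambda=L^{-2}$, $\phi_j=\phi(s_h^j,a_h^j)$ and $\varepsilon_j=r_h^j+V_p(s_{h+1}^j)-\mathcal TV_p(s_h^j,a_h^j)$. Given everything observed up to and including $a_h^j$, the variable $\varepsilon_j$ has mean zero and lies in an interval of length $H+1\le2H$. It is therefore conditionally $H$-subgaussian. Since $\log\det(X/\lambda)\le d\log(1+nL^2)\le d\iota$, the right side is at most $11H^2d^2\iota$.

Because $X=n\Sigma_h$, the left side of (9) is then at most $\sqrt{11}\,Hd\sqrt{\iota/n}$. By (3) and (14), passing from $\mathcal P^\circ$ to $\mathcal P$ adds at most $2/n$.

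**Proof of (10):** Let $Z_j=f_p(s_h^j,a_h^j)/H\in[0,1]$, and let $\bar Z_j$ be its mean given the first $j-1$ trajectories. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E\exp\big(\sum_j(\bar Z_j/2-Z_j)\big)\le1$. By Markov's inequality, with probability at least $1-\delta'$,

$$\sum_j\bar Z_j\le2\sum_jZ_j+10d^2\iota.$$

Multiply by $H/n$. By (14), passing from $\mathcal P^\circ$ to $\mathcal P$ adds at most $3/n$.

A union bound over both events, all stages and all of $\mathcal P^\circ$ gives failure probability at most $\delta/2$. ∎

## E Running Time

We count arithmetic operations, standard Gaussian draws and eigendecompositions of $d\times d$ matrices.

**Step 1:** By Appendix C, the minimum in (5) is attained in the set $\{M\succeq I/\sqrt d:\operatorname{tr}M\le2H\Gamma\}$, which has Frobenius diameter $D\le4H\Gamma$. Projection onto this set takes one eigendecomposition and one projection onto a simplex. A single draw of $\xi$ gives the unbiased subgradient

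$$\frac1n\sum_j\Big[x_h^j(x_h^j)^\top-x(s_h^j;\xi,M)\,x(s_h^j;\xi,M)^\top\Big]+\frac I{2H},$$

whose Frobenius norm is at most $G=2R^2+\sqrt d$.

For a convex objective with these bounds, the average iterate of $k$ steps of projected stochastic subgradient descent has error $O(DG\log(2/\delta')/\sqrt k)$ with probability at least $1-\delta'$ (Nemirovski et al., 2009). Take $\delta'=\delta/(4H)$. Polynomially many steps then reach error $\epsilon_{\rm opt}$ at all stages, with failure probability at most $\delta/4$.

**Step 2:** The quantity $U_h(s;\theta)-U_h(s;0)$ is the mean of $\tau[m(s;\theta/\tau+\xi,M_h)-m(s;\xi,M_h)]$, which has absolute value at most $R\|\theta\|$. If some $\|\theta_h\|$ exceeds $3L$, the learner stops and outputs an arbitrary policy. Otherwise, by Hoeffding's inequality, $O(R^2L^2n^2\log(2nH/\delta))$ draws per target give accuracy $1/n$ for all targets, with failure probability at most $\delta/4$.

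On the event analyzed in Section 5, the learner never stops early. Indeed, $\Sigma_h\preceq2I$, and the induction in Lemma 6 gives $\|\theta_h\|\le\|w_h\|+\|u_h\|\le\sqrt2L+1\le3L$ as each $\theta_h$ is computed. Lemma 5 is uniform over $\mathcal P$, so it applies whatever the learner's random draws are.

**Step 3:** Running $\hat\pi$ at a state takes one Gaussian vector and $A$ evaluations of a quadratic score. ∎
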